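\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\der}{\mathrm d}
\newcommand{\sr}{\mathsf r}
\newcommand{\scv}{\mathsf c}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}

\title{Non-acceleration of two-step momentum samplers in high dimension,\\
for every tuning and every isotropic Gaussian noise in position and momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samplers with heavy-ball structure fail to accelerate because their deterministic part can cycle. Nesterov's method has no cycles on smooth strongly convex functions, and a sampler built on it was recently proposed. We show that the noise itself creates cycles.

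We consider all two-step recurrences with constant coefficients, one gradient per step, and nonzero isotropic Gaussian noise added to position and momentum. The coefficients and the noise may depend arbitrarily on the curvature bounds and the dimension $d$. Suppose that the condition number $\kappa$ is large and $\log d\geq C\log^3\kappa$. Then each such sampler either has relaxation time at least of order $\kappa$ on a Gaussian target, or stays far from its own invariant distribution for $\exp(d^{c/\log^2\kappa})$ steps on a smooth strongly convex potential, even when started at the minimizer. Hence the best uniform Wasserstein rate with prefactor at most $e^d$ has order $1/\kappa$, and the unadjusted Langevin algorithm attains it.

The dichotomy extends to Gaussian noise with any fixed memory, provided Gaussian variances are reproduced within a factor of two. It also covers low friction with step sizes that vanish faster than any power of $1/\log d$. The proof builds a potential that amplifies a small defect of discrete time until one coordinate is negatively damped.
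\end{abstract}

\section{Introduction}

For a potential $U$ with $mI_d\preceq\nabla^2U\preceq LI_d$, the unadjusted Langevin algorithm (ULA) forgets its initial state at rate $1/\kappa$ per step, where $\kappa=L/m$, in every dimension. In optimization, momentum improves this rate to $\kappa^{-1/2}$. Kinetic Langevin dynamics at low friction has the corresponding gain in continuous time \citep{clw,lu}. It is natural to ask whether some momentum recursion with suitably chosen noise inherits it \citep{ma}.

For samplers with heavy-ball structure the answer is negative \citep{bourabee,sharma}. Both proofs transfer a deterministic obstruction, the cycles of \citet{goujaud}, to the noisy chain. \citet{sharma} therefore introduced a sampler (NS) whose deterministic part is Nesterov's recurrence. That work proves accelerated energy decay up to an additive constant and accelerated convergence for Gaussian targets. It leaves open whether NS accelerates in general. The heavy-ball arguments cannot decide this, since NS without noise converges at the accelerated rate from every state.

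\paragraph{Contributions.}
We answer the question in high dimension, for NS and for all other samplers with one momentum variable of the form \eqref{eq:sampler}.
\begin{itemize}
\item We determine the optimal dependence on $\kappa$. For large $\kappa$ and $\log d\geq C\log^3\kappa$, a uniform Wasserstein bound with prefactor at most $e^d$ has relaxation time at least of order $\kappa$. This holds however the coefficients and noise are tuned to $m,L,d$, and ULA attains the bound (Theorem~\ref{thm:optimal}).
\item In the same range, any such sampler that beats $1/\kappa$ on Gaussian targets by a large constant factor is superpolynomially slow in $d$ on another target, when started at the minimizer (Theorem~\ref{thm:dichotomy}). Noise with longer fixed memory does not help if Gaussian variances are correct within a factor of two (Theorem~\ref{thm:memory}).
\item The cause is an oscillation of a single coordinate, sustained by the noise, on a potential with condition number at most $4$ (Theorem~\ref{thm:cycle}). For NS, OBABO and BAOAB with large $\kappa$ and $h\leq2/\sqrt L$, it occurs for every friction $\gamma\leq c\sqrt L$, provided $\gamma h\geq\exp\{-c(\log d)^{1/3}\}$ (Corollary~\ref{cor:friction}).
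\end{itemize}
All bounds concern convergence to the sampler's own invariant distribution, so they are not a consequence of its bias. The constants are absolute but we do not compute them. We make no claim about $\kappa\to\infty$ in fixed dimension, or about randomized, multi-stage or Metropolis-adjusted schemes. Related work is discussed after each result.

\paragraph{Notation and overview.}
We write $F=-\nabla U$. The class $\mathcal U_{m,L}$ consists of all $U\in C^\infty(\R^d)$ with minimizer $0$ and $mI_d\preceq\nabla^2U\preceq LI_d$. For sequences on $\mathbb Z$, $*$ is convolution and $\hat r(\theta)=\sum_jr_je^{\ii j\theta}$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

Section~\ref{sec:class} defines the samplers. Section~\ref{sec:cycle} states the oscillation theorem, and Section~\ref{sec:nonacc} deduces non-acceleration. The remaining proofs are in the appendices.

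\section{Two-step momentum samplers}\label{sec:class}

\subsection{Position and momentum form}

A \emph{two-step sampler} is a Markov chain $Z_n=(Y_n,P_n)\in\R^{2d}$ with
\begin{equation}\label{eq:sampler}
\begin{aligned}
Y_{n+1}&=Y_n+P_n+(\alpha+\beta)F(Y_n)+\xi_{n+1},\\
P_{n+1}&=\eta(Y_{n+1}-Y_n)-\beta F(Y_n)+\xi'_{n+1}.
\end{aligned}
\end{equation}
Here $\alpha,\beta,\eta\in\R$. The pairs $(\xi_n,\xi_n')$ are independent centred Gaussian vectors with covariance $\Xi\otimes I_d$, where $\Xi$ is any nonzero positive semidefinite $2\times2$ matrix. These data may depend on $m,L,d$, but not on $U$. Eliminating $P_n$ gives
\begin{equation}\label{eq:twostep}
Y_{n+1}=Y_n+\eta(Y_n-Y_{n-1})+\alpha F(Y_n)+\beta\{F(Y_n)-F(Y_{n-1})\}+\varepsilon_{n+1},
\end{equation}
with $\varepsilon_{n+1}=\xi_{n+1}+\xi'_n$. The deterministic part is the three-parameter family of \citet{lrp}, written at the points where the gradient is evaluated.

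NS has $\eta=e^{-\gamma h}$, $\alpha=h(1-\eta)/\gamma$ and $\beta=\alpha\eta$. OBABO and BAOAB have the same $\eta$, with $\alpha=h^2(1+\eta)/2$ and $\beta=0$ \citep{sharma}. In these schemes $P_n$ is a linear combination of the velocity and $F(Y_n)$, so $Z_0=0$ means starting at rest at the minimizer. The class also contains ULA ($\eta=\beta=0$, $\xi'=0$) and Nesterov's method with isotropic Gaussian gradient noise of any size.

\subsection{Gaussian targets}

For $U(y)=a|y|^2/2$ the recursion is linear, with characteristic polynomial
\begin{equation}\label{eq:char}
\rho^2-\{1+\eta-(\alpha+\beta)a\}\rho+\eta-\beta a.
\end{equation}
Define the damping per step by $\Gamma(a)=1-\eta+\beta a$. The two roots $\rho_\pm$ satisfy
\begin{equation}\label{eq:roots}
\rho_+\rho_-=1-\Gamma(a),\qquad(1-\rho_+)(1-\rho_-)=\alpha a,\qquad 2-\rho_+-\rho_-=\Gamma(a)+\alpha a.
\end{equation}
Let $\varrho$ be the largest modulus of a root over $a\in[m,L]$. It is the worst asymptotic contraction factor on Gaussian targets. With Nesterov's tuning, $1-\varrho\asymp\kappa^{-1/2}$.

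\section{Cycles sustained by the noise}\label{sec:cycle}

We only require the sampler to be weakly damped at one curvature $\lambda$. Below, $\varepsilon_0$ is a small absolute constant.

\begin{assumption}\label{ass}
For some $\lambda>0$, we have $\Gamma(a)>0$ on $[\lambda/2,2\lambda]$ and
\[
0<\alpha\lambda\leq\varepsilon_0^2,\qquad\Gamma:=\Gamma(\lambda)\leq\varepsilon_0\sqrt{\alpha\lambda}.
\]
\end{assumption}

\begin{theorem}\label{thm:cycle}
There are absolute constants $\varepsilon_0,c,C>0$ with the following property. Let a two-step sampler satisfy Assumption~\ref{ass}, let $\log d\geq C\log^3(1/\Gamma)$, and put $M=d^{c/\log^2(1/\Gamma)}$.

Then there are $U\in\mathcal U_{\lambda/2,2\lambda}$, $\sigma>0$ and an even integer $\ell\leq M$ such that the chain started at $Z_0=0$ satisfies, with probability at least $1-2e^{-M}$,
\begin{equation}\label{eq:oscillation}
\bigl|Y_n^1/\sigma-M^2\cos(2\pi n/\ell)\bigr|\leq M\qquad\text{for all }M\leq n\leq2e^M,
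\end{equation}
where $Y^1_n$ is the first coordinate. Moreover, $\sup_n\E|Z_n|^2\leq\sigma^2d^3$, an invariant distribution exists, and every invariant distribution $\Pi$ satisfies
\begin{equation}\label{eq:tv}
\|\Law_0(Z_n)-\Pi\|_{\mathrm{TV}}\geq0.99\qquad\text{for all }n\leq e^M.
\end{equation}
\end{theorem}

The scale $\sigma$ is, within a factor of two, the stationary standard deviation of a coordinate when $U=\lambda|y|^2/2$. By enlarging $C$ we may assume that $\log M\geq(\log d)^{1/3}$ and $e^M\geq d^{10}$. In particular, $e^M$ grows faster than any power of $d$.

We give an informal account of the mechanism before turning to consequences. A weakly damped coordinate behaves like an oscillator with a frequency $\omega$ and a temperature. Multiply $p$ such coordinates by $p$ others of frequency $(1+1/p)\omega$. The product resonates at frequency $\omega$, and a sum of many independent products acts as a heat bath for a new coordinate. The damping supplied by this bath is a difference of two large terms, so it is very sensitive to the temperatures of the factors. This is the principle of the three-level maser \citep{scovil} and of virtual temperatures \citep{brunner}.

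We arrange these couplings in a tree so that a temperature error is roughly doubled at each level. For the exact dynamics there is no error to amplify. In discrete time there always is one, because a rapidly oscillating function of the position produces white noise and almost no damping. After $O(\log(1/\Gamma))$ levels the damping is negative and can drive a cycle. Rapid oscillations were used for lower bounds on bias by \citet{cclzb}. The last step, in which a cycle is made attracting and then dilated, follows \citet{goujaud} and \citet{bourabee}.

\begin{corollary}\label{cor:friction}
There are absolute constants $c,C>0$ such that the following holds for NS, OBABO and BAOAB. Let $\kappa\geq C$, $0<h\leq2/\sqrt L$, $0<\gamma\leq c\sqrt L$ and $\log d\geq C\log^3(2/(\gamma h))$. Then \eqref{eq:tv} holds for some $U\in\mathcal U_{m,L}$, with $M=d^{c/\log^2(2/(\gamma h))}$.
\end{corollary}

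\begin{proof}
Put $\epsilon=\varepsilon_0/4$ and $\lambda=\epsilon^2L$, and suppose that $\gamma\leq\epsilon\sqrt\lambda$ and $\kappa\geq2/\epsilon^2$. Then $[\lambda/2,2\lambda]\subset[m,L]$. For all three schemes, $h^2/2\leq\alpha\leq h^2$ and $0\leq\beta\leq\alpha$. Hence $\alpha\lambda\leq4\epsilon^2$ and $\gamma h/2\leq\Gamma\leq\gamma h+\alpha\lambda\leq4\epsilon\sqrt{\alpha\lambda}$. Theorem~\ref{thm:cycle} applies.
\end{proof}

The dimension-free contraction theorems for these schemes assume friction at least of order $\sqrt L$ \citep{monmarche21,lpw,sharma}. For the diffusion, such a restriction is necessary for almost sure contraction of the synchronous coupling \citep{monmarche23}. It is not necessary for convergence, since relative entropy decays at a dimension-free rate for every friction \citep{lu}. Corollary~\ref{cor:friction} shows that after discretization the restriction is necessary for convergence as well, up to a constant factor.

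\section{Non-acceleration of two-step samplers}\label{sec:nonacc}

We first show that a large gain over $1/\kappa$ on Gaussian targets forces Assumption~\ref{ass}.

\begin{theorem}\label{thm:dichotomy}
There are absolute constants $c,C>0$ such that, for $\kappa\geq2C$ and $\log d\geq C\log^3\kappa$, every two-step sampler satisfies at least one of the following.
\begin{enumerate}
\item[(i)] $\varrho>1-C/\kappa$.
\item[(ii)] For some $U\in\mathcal U_{m,L}$, an invariant distribution exists, and each invariant $\Pi$ satisfies $\|\Law_0(Z_n)-\Pi\|_{\mathrm{TV}}\geq0.99$ for all $n\leq\exp(d^{c/\log^2\kappa})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\varrho\leq1-C/\kappa$. For $a\in[m,L]$ we have $C/\kappa\leq|1-\rho_\pm|\leq2$. By \eqref{eq:roots},
\[
\Gamma(a)\geq1/\kappa,\qquad\alpha m\geq C^2/\kappa^2,\qquad\alpha L\leq4.
\]
Consider the affine function $G(a)=\Gamma(a)+\alpha a=2-\rho_+-\rho_-$. It is positive on $[m,L]$, and $G(L)\leq4$. At $a=m$, each number $|1-\rho_\pm|$ is at most $\alpha m\kappa/C$, so $G(m)\leq2\alpha L/C$. Therefore
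\[
G(a)\leq2\alpha L/C+4a/L,\qquad a\in[m,L].
\]
Take $\lambda=\alpha L^2/C$. Then $Cm\leq\lambda\leq4L/C$, and
\[
\sqrt{\alpha\lambda}=\frac{\alpha L}{\sqrt C}\leq\frac4{\sqrt C},\qquad
\Gamma(\lambda)\leq\frac{6\alpha L}C=\frac6{\sqrt C}\sqrt{\alpha\lambda}.
\]
For large $C$, Assumption~\ref{ass} holds with $[\lambda/2,2\lambda]\subset[m,L]$ and $\Gamma\geq1/\kappa$. Theorem~\ref{thm:cycle} gives (ii).
\end{proof}

\begin{theorem}\label{thm:optimal}
Let $C,\kappa,d$ be as in Theorem~\ref{thm:dichotomy}. Suppose that a two-step sampler has invariant distributions $\Pi_U$ with finite second moments, and that
\begin{equation}\label{eq:w2}
\mathcal W_2\bigl(\Law_z(Z_n),\Pi_U\bigr)\leq Be^{-n/T}\,\mathcal W_2(\delta_z,\Pi_U)
\end{equation}
for all $U\in\mathcal U_{m,L}$, $z\in\R^{2d}$ and $n\geq0$, with $B\leq e^d$ and $T>0$. Then $T\geq\kappa/(2C)$. Conversely, ULA with $\alpha=1/L$ satisfies \eqref{eq:w2} with $B=4$ and $T=\kappa$.
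\end{theorem}

\begin{proof}
Suppose that $T<\kappa/(2C)$. On a Gaussian target, \eqref{eq:w2} makes the difference of the means from any two initial states $O(e^{-n/T})$. Hence $\varrho\leq e^{-1/T}\leq1-C/\kappa$, and by the preceding proof Theorem~\ref{thm:cycle} applies.

For its potential, \eqref{eq:w2} and the moment bound give $\mathcal W_2(\delta_0,\Pi_U)\leq\sigma d^{3/2}$. Since $T\leq\kappa\leq d$ and $e^M\geq d^{10}$, it follows that $\mathcal W_2(\Law_0(Z_n),\Pi_U)<\sigma$ for all $n\geq e^M$. On the other hand, the cosine in \eqref{eq:oscillation} takes both values $\pm1$ at times in $[e^M,2e^M]$. The laws at these two times are at distance at least $\sigma M^2>2\sigma$, which is a contradiction.

For ULA, $P_n=0$ for $n\geq1$, and $y\mapsto y+F(y)/L$ is $(1-1/\kappa)$-Lipschitz. Synchronous coupling gives the factor $\sqrt2(1-1/\kappa)^{n-1}\leq4e^{-n/\kappa}$.
\end{proof}

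For $\beta=0$, \citet[Theorem~6]{sharma} excludes $T\asymp\sqrt\kappa$ in every dimension $d\geq2$ and with any prefactor, and \citet{bourabee} obtains the optimal order $\kappa$ for Strang splittings. Those results use distant initial states and do not need high dimension. Theorem~\ref{thm:optimal} needs high dimension, but covers all $(\alpha,\beta,\eta)$, including the methods that accelerate as optimizers. It also shows that the accelerated Wasserstein convergence of noisy Nesterov iterations on quadratics \citep{cgz} has no extension of the form \eqref{eq:w2} to $\mathcal U_{m,L}$ in this range of $d$, however small the noise is.

There is no conflict with the guarantees sublinear in $\kappa$ of \citet{acz} and \citet{cclza}. Their algorithms lie outside \eqref{eq:sampler}, and their costs contain a power of $d$.

The accuracy of NS comes from correlating the noise over two steps. Longer correlations do not restore acceleration.

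\begin{theorem}\label{thm:memory}
Fix $q\geq1$. Consider \eqref{eq:twostep} with $\varepsilon_n=\sum_{j=0}^q\theta_jG_{n-j}$, where the $G_n$ are independent standard Gaussian vectors, and let $Z_n=(Y_n,Y_{n-1},G_n,\dots,G_{n-q+1})$. Suppose that for each $a\in[m,L]$ and $U=a|y|^2/2$, the stationary variance of a coordinate lies in $[1/(2a),2/a]$. Then Theorem~\ref{thm:dichotomy} holds, with constants depending only on $q$.
\end{theorem}

{\small
\begin{thebibliography}{99}
\bibitem[Altschuler et al.(2026)]{acz} J.~M. Altschuler, S.~Chewi and M.~S. Zhang. Shifted composition IV: toward ballistic acceleration for log-concave sampling. arXiv:2506.23062.
\bibitem[Bou-Rabee(2026)]{bourabee} N.~Bou-Rabee. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279.
\bibitem[Brunner et al.(2012)]{brunner} N.~Brunner, N.~Linden, S.~Popescu and P.~Skrzypczyk. Virtual qubits, virtual temperatures, and the foundations of thermodynamics. \emph{Phys. Rev. E} 85.
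\bibitem[Can et al.(2019)]{cgz} B.~Can, M.~G\"urb\"uzbalaban and L.~Zhu. Accelerated linear convergence of stochastic momentum methods in Wasserstein distances. arXiv:1901.07445.
\bibitem[Cao et al.(2023)]{clw} Y.~Cao, J.~Lu and L.~Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.} 247.
\bibitem[Chen et al.(2026a)]{cclza} F.~Chen, S.~Chewi, J.~Lu and M.~S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.
\bibitem[Chen et al.(2026b)]{cclzb} F.~Chen, S.~Chewi, J.~Lu and M.~S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.
\bibitem[Goujaud et al.(2025)]{goujaud} B.~Goujaud, A.~Taylor and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. \emph{Math. Program.}
\bibitem[Leimkuhler et al.(2024)]{lpw} B.~Leimkuhler, D.~Paulin and P.~A. Whalley. Contraction and convergence rates for discretized kinetic Langevin dynamics. \emph{SIAM J. Numer. Anal.} 62.
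\bibitem[Lessard et al.(2016)]{lrp} L.~Lessard, B.~Recht and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26.
\bibitem[Lu(2026)]{lu} J.~Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.
\bibitem[Ma et al.(2019)]{ma} Y.-A. Ma, N.~Chatterji, X.~Cheng, N.~Flammarion, P.~Bartlett and M.~I. Jordan. Is there an analog of Nesterov acceleration for MCMC? arXiv:1902.00996.
\bibitem[Monmarch\'e(2021)]{monmarche21} P.~Monmarch\'e. High-dimensional MCMC with a standard splitting scheme for the underdamped Langevin diffusion. \emph{Electron. J. Stat.} 15.
\bibitem[Monmarch\'e(2023)]{monmarche23} P.~Monmarch\'e. Almost sure contraction for diffusions on $\R^d$. Application to generalized Langevin diffusions. \emph{Stochastic Process. Appl.} 161.
\bibitem[Scovil and Schulz-DuBois(1959)]{scovil} H.~E.~D. Scovil and E.~O. Schulz-DuBois. Three-level masers as heat engines. \emph{Phys. Rev. Lett.} 2.
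\bibitem[Sharma(2026)]{sharma} A.~Sharma. Stochastic counterpart of Nesterov's method for sampling and provable non-acceleration of samplers with heavy-ball structure. arXiv:2611.26575.
\end{thebibliography}}

\appendix
\section{Proof of Theorem~\ref{thm:cycle}}\label{app:cycle}

We first fix a large odd integer $p$, and then take $\varepsilon_0$ small. The symbol $o(1)$ denotes a quantity, possibly complex, that tends to zero with $\varepsilon_0$ for fixed $p$, uniformly over the samplers in Assumption~\ref{ass}. Until $p$ has been fixed, constants $C$ do not depend on $p$, while $C_p$ may.

\subsection{Response and covariance for a quadratic potential}\label{app:gauss}

Multiplying $U$ by a constant and dividing $\alpha,\beta$ by it leaves the chain unchanged, so we take $\lambda=1$. Since $\Gamma(a)$ is affine and positive on $[1/2,2]$, we have $|\beta|\leq2\Gamma$, and $\Gamma(a)\asymp\Gamma$ on $[1,1.3]$. For such $a$, the roots of \eqref{eq:char} are $\rho_a=e^{-\delta_a+\ii\omega_a}$ and $\bar\rho_a$. By \eqref{eq:roots}, $\delta_a=(1+o(1))\Gamma(a)/2$ and $\omega_a=(1+o(1))\sqrt{\alpha a}$. Differentiating \eqref{eq:char} gives
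\begin{equation}\label{eq:drho}
\frac{\der\rho_a}{\der a}=-\frac{\alpha\rho_a-\beta(1-\rho_a)}{\rho_a-\bar\rho_a}=(1+o(1))\frac{\ii\alpha}{2\omega_a}.
\end{equation}
After a further rescaling by $1+o(1)$, the period $\ell=2\pi/\omega_1$ is a multiple of $4$. Write $\delta=\delta_1$ and $\omega=\omega_1$, so that $\omega=o(1)$ and $\delta/\omega=o(1)$. We only use curvatures $a\in[1,1.2]$.

Consider one coordinate, started from zero, with force $-aY_n+f_n$. Write its noise as $(\xi_n,\xi_n')=\sum_{l=1,2}(\theta_l,\theta_l')G_{l,n}$, with independent standard Gaussians $G_{l,n}$. Solving \eqref{eq:twostep} gives
\begin{equation}\label{eq:linear}
Y_n=(r^a*f)_n+\sum_{l=1,2}\sum_{j=0}^{n-1}\Imag(w_l\rho_a^j)\,G_{l,n-j},\qquad w_l=\frac{\theta_l\rho_a+\theta_l'}{\Imag\rho_a}.
\end{equation}
The response $r^a_j$ vanishes for $j\leq0$, and equals $\Imag\{(\alpha+\beta-\beta/\rho_a)\rho_a^j\}/\Imag\rho_a$ for $j\geq1$. The stationary covariance at lag $j$ is
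\[
c_j^a=\frac12\Real\Bigl[\rho_a^{|j|}\sum_l\Bigl(\frac{|w_l|^2}{1-|\rho_a|^2}-\frac{w_l^2}{1-\rho_a^2}\Bigr)\Bigr].
\]
Put $v(a)=(|w_1|^2+|w_2|^2)/(2\Gamma(a))$. With $o(1)$ independent of $j$, we obtain
\begin{equation}\label{eq:rc}
r_j^a=\frac{\omega^2}{\omega_a}\Imag\{(1+o(1))\rho_a^j\}\quad(j\geq1),\qquad
c_j^a=v(a)\Real\{(1+o(1))\rho_a^{|j|}\}.
\end{equation}
Since $|\theta_l\rho_a+\theta_l'|\geq|\theta_l|\Imag\rho_a$, equation \eqref{eq:drho} gives
\begin{equation}\label{eq:logder}
|\der w_l/\der a|\leq C|w_l|,\qquad|\der v/\der a|\leq Cv.
\end{equation}
Set $\sigma^2=v(1)>0$. Dividing the state by $\sigma$ replaces $U$ by $\sigma^{-2}U(\sigma\,\cdot)$ and preserves its curvature bounds. We may therefore take $\sigma=1$.

Let $(r^\circ,c^\circ)$ be the pair \eqref{eq:rc} for $a=1$. Put $u=1+1/p$, choose $a'$ with $\omega_{a'}=u\omega$, and let $(r',c')$ be the pair for $a'$. Then $v:=v(a')$ and $\vartheta:=\Gamma(a')/\Gamma(1)$ are $1+O(1/p)$. Hence
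\[
s_0:=p\{1/(uv)-1\}\quad\text{satisfies}\quad|s_0|\leq S
\]
for an absolute constant $S$.

For $\theta\in[-\pi,\pi]$, put $\nu=(|\theta|-\omega)/\delta$, $\langle\nu\rangle=1+|\nu|$ and $\mathcal R=\delta\hat r^\circ/\omega$. Summing the geometric series in \eqref{eq:rc} gives $|\mathcal R|+\delta|\hat c^\circ|\leq C/\langle\nu\rangle$ for all $\theta$. For $\theta>0$, locally uniformly in $\nu$, it also gives
\begin{equation}\label{eq:lorentz}
\mathcal R=\frac{\ii}{2(1-\ii\nu)}+o(1),\qquad\delta\hat c^\circ=\frac1{1+\nu^2}+o(1).
\end{equation}

\subsection{A recursion that produces negative damping}\label{app:recursion}

A \emph{signature} is a pair $(r,c)$ of sequences with $r_j=0$ for $j\leq0$ and $c$ even. The \emph{product bath} of $(r,c)$ is the signature
\begin{equation}\label{eq:product}
\sr_j=p(c_jc_j')^{p-1}(r_jc_j'+c_jr_j'),\qquad\scv_j=(c_jc_j')^p.
\end{equation}
With $\Lambda=\delta^{-2}$, the \emph{sine bath} is
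\begin{equation}\label{eq:sine}
\sr_j=\Lambda^2e^{-\Lambda^2c_0^\circ}\cosh(\Lambda^2c_j^\circ)\,r_j^\circ,\qquad
\scv_j=e^{-\Lambda^2c_0^\circ}\sinh(\Lambda^2c_j^\circ).
\end{equation}
Write $f^\sharp(\theta)=f(-\theta)$. \emph{Attaching} a bath with strength $g$ produces the signature
\begin{equation}\label{eq:attach}
\hat r^+=\frac{\hat r^\circ}{1-\hat k},\qquad
\hat c^+=\frac{\hat c^\circ+g^2\hat r^\circ\hat r^{\circ\sharp}\hat\scv}{(1-\hat k)(1-\hat k^\sharp)},\qquad
k=g^2r^\circ*\sr.
\end{equation}
In this subsection these are only definitions. Section~\ref{app:blocks} shows that they describe actual chains.

Let $\mathcal X$ be the Banach space of complex signatures $X=(\tilde r,\tilde c)$ with
\[
\|X\|_*=\frac1{2\pi}\int_{-\pi}^\pi\bigl(|\hat{\tilde r}|+|\hat{\tilde c}|\bigr)\langle\nu\rangle^{1/2}\,\der\theta<\infty.
\]
The element $X$ represents $(r,c)=(r^\circ+\omega\tilde r/p,\ c^\circ+\tilde c/p)$. Put $x=\tilde c_0$ and $s=s_0+x$. Attach the product bath of $(r,c)$ with
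\[
g^2=8\cdot4^pv^{-p}e^{-x}\,\delta^2/\omega^2,
\]
and let $X^+$ represent the result, with corresponding scalar $x^+$. Set $\Sigma=pg^2\omega\hat\sr/\delta$ and $D=pg^2\omega^2\hat\scv/\delta$, so that $\hat k=\mathcal R\Sigma/p$.

\begin{lemma}\label{lem:map}
Let $\mathcal D=\{X:|x|<4S+15,\ \|X\|_*<p^{1/4}\}$. If $p$ is large and then $\varepsilon_0$ is small, the map $X\mapsto X^+$ is holomorphic on $\mathcal D$. On this set $|\hat k|\leq1/2$, and
\[
|x^+-2(1-s)|\leq\tfrac1{10},\qquad\|X^+\|_*\leq\tfrac1{10}p^{1/4},\qquad|\Sigma(\omega)-4\ii s|\leq\tfrac1{10}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: envelopes.} Splitting the Fourier inversion integral at $\theta=0$ gives
\[
\tilde c_j=\tilde c_+(\delta j)e^{\ii\omega j}+\tilde c_-(\delta j)e^{-\ii\omega j},\qquad
\tilde c_\pm(t)=\frac1{2\pi}\int_{\mp\theta>0}\hat{\tilde c}\,e^{\pm\ii\nu t}\,\der\theta,
\]
and likewise for $\tilde r$. The four envelopes are bounded by $p^{1/4}$ and are $\frac12$-H\"older with constant $2p^{1/4}$. Evenness gives $\tilde c_\pm(0)=x/2$. The relations $\tilde r_0=\tilde r_{-\ell/4}=0$, together with $\delta\ell=o(1)$, give $\tilde r_\pm(0)=o(1)$.

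\emph{Step 2: resonant terms.} By \eqref{eq:rc} and Step~1, for $j\geq1$ both $\sr_j/\omega$ and $\scv_j$ are sums of at most $C_p$ terms
\[
E(\delta j)\,e^{\ii(l+l'u)\omega j},\qquad l,l'\text{ odd},\quad|l|,|l'|\leq p.
\]
The functions $E$ are equicontinuous and bounded by $C_pe^{-t}$. In particular, $|\Sigma|+|D|\leq C_p$ for all $\theta$.

Take $\theta=\omega+\delta\nu$ with $\nu$ bounded, multiply such a term by $\delta e^{\ii j\theta}$, and sum over $j\geq1$. If $l+l'u+1\neq0$, the frequency $(l+l'u+1)\omega$ has modulus between $\omega/p$ and $\pi$. Approximating $E(t)e^{\ii\nu t}$ by step functions and using $\delta/\omega=o(1)$ shows that the sum is $o(1)$. If $l+l'u+1=0$, then $p$ divides the odd integer $l'$, which forces $(l,l')=(p,-p)$. This term gives a Riemann sum.

Put $t=\tau/p$ and $G_\pm=e^{-t}+2\tilde c_\pm(t)/p$. Locally uniformly in $\nu$ and uniformly on $\mathcal D$, we obtain
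\begin{align*}
\Sigma(\omega+\delta\nu)&=8e^{-x}\int_0^\infty G_+^{p-1}e^{-\vartheta\tau}
\Bigl\{\ii s_0e^{-t}+\frac{2\ii}{uv}\tilde c_+(t)+2\tilde r_+(t)-2\tilde r_+(0)\Bigr\}e^{\ii\nu t}\,\der\tau+o(1),\\
D(\omega+\delta\nu)&=8e^{-x}\int_0^\infty\bigl(G_+^pe^{\ii\nu t}+G_-^pe^{-\ii\nu t}\bigr)e^{-\vartheta\tau}\,\der\tau+o(1).
\end{align*}
At $-\omega-\delta\nu$ the same formulas hold with the subscripts $\pm$ exchanged and $\ii$ replaced by $-\ii$.

By Step~1, $2\tilde c_\pm(t)-x$ and $\tilde r_\pm(t)-\tilde r_\pm(0)$ are $O(p^{-1/4}\sqrt\tau)$. The integrands are therefore bounded by $Ce^{-\tau/2}$, and the main terms are bounded by $C$ for all $\nu$ and all large $p$. As $p\to\infty$, both $G_\pm^p$ and $G_\pm^{p-1}$ approach $e^{x-\tau}$. Hence the main terms approach $\pm4\ii s$ for $\Sigma$, according to the sign of $\theta$, and $8$ for $D$. The convergence is uniform on $\mathcal D$ and locally uniform in $\nu$.

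\emph{Step 3: the new signature.} We have $|\hat k|\leq C_p/\langle\nu\rangle$ everywhere, and $|\hat k|\leq(C+o(1))/p$ on bounded sets of $\nu$. Thus $|\hat k|\leq1/2$. The bath is a polynomial function of $X$ with values in $\ell^1\times\ell^1$. Expanding $(1-\hat k)^{-1}$ in a geometric series shows that $X^+\in\mathcal X$ depends holomorphically on $X$. From \eqref{eq:attach},
\[
\delta\hat{\tilde r}^+=\frac{\mathcal R^2\Sigma}{1-\hat k},\qquad
\delta\hat{\tilde c}^+=\frac{\delta\hat c^\circ\,p(\hat k+\hat k^\sharp-\hat k\hat k^\sharp)+\mathcal R\mathcal R^\sharp D}{(1-\hat k)(1-\hat k^\sharp)}.
\]
Both expressions are at most $C_p\langle\nu\rangle^{-2}$ in modulus everywhere, and at most $(C+o(1))\langle\nu\rangle^{-2}$ on bounded sets. Since $\langle\nu\rangle^{-3/2}$ is integrable, $\|X^+\|_*\leq C+o(1)$.

Now let $\varepsilon_0\to0$ and then $p\to\infty$. By \eqref{eq:lorentz} and dominated convergence, $x^+$ approaches
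\[
\frac1\pi\int_\R\Bigl\{\frac2{1+\nu^2}-\frac{4s}{(1+\nu^2)^2}\Bigr\}\der\nu=2-2s,
\]
uniformly on $\mathcal D$.
\end{proof}

The map expands $x$, but a single orbit could sit at its fixed point. We therefore compare two orbits. This is where the discreteness of time is used.

\begin{lemma}\label{lem:negative}
Start either from $(r^\circ,c^\circ)$ or from the signature obtained by attaching the sine bath with $g=\delta^5$. For one of these choices, at most $C\log(1/\delta)$ iterations of $X\mapsto X^+$, all within $\mathcal D$, lead to a real signature whose product bath satisfies
\begin{equation}\label{eq:negative}
\Imag\hat\sr(\omega)\leq-C_p^{-1}\omega/\delta,\qquad|\hat\sr(\omega)|\leq C_p\,\omega/\delta.
\end{equation}
\end{lemma}

\begin{proof}
We have $\hat c^\circ\geq0$, and $\hat c^\circ\geq1/(3\delta)$ on $[\omega,\omega+\delta]$ by \eqref{eq:lorentz}. For every integer $j\neq0$, it follows that
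\[
c_0^\circ-|c_j^\circ|\geq\frac1{6\pi\delta}\int_\omega^{\omega+\delta}(1-|\cos j\theta|)\,\der\theta\geq\delta^2/C.
\]
Since $r_0^\circ=0$, the sine bath therefore satisfies $\hat\sr=O(e^{-1/\delta})$ and $\hat\scv=\frac12+O(e^{-1/\delta})$. Let $X_0$ represent the result of attaching it. Up to errors $O(e^{-1/(2\delta)})$, we have $\hat{\tilde r}=0$ and $\hat{\tilde c}=\frac12pg^2|\hat r^\circ|^2$. By \eqref{eq:lorentz} and the bound preceding it,
\[
x_0\asymp p\,\delta^9\omega^2,\qquad\|X_0\|_*\leq Cx_0\leq p^{1/4}x_0.
\]

Use the norm $\|X\|=\max\{|x|,p^{-1/4}\|X\|_*\}$, and let
\[
\mathcal D'=\{X:|x|\leq4S+14,\ \|X\|_*\leq p^{1/4}/2\}.
\]
This set is convex, and its open $\frac12$-neighbourhood lies in $\mathcal D$. By Lemma~\ref{lem:map} and Cauchy's estimate, differences between two points of $\mathcal D'$ and between their images satisfy
\[
|\Delta x^++2\Delta x|\leq\tfrac15\|\Delta X\|,\qquad p^{-1/4}\|\Delta X^+\|_*\leq\tfrac15\|\Delta X\|.
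\]
Thus, if $\|\Delta X\|=|\Delta x|$, the same holds for the images, and $|\Delta x^+|\geq1.8|\Delta x|$. The initial pair $0,X_0$ has this property.

Both orbits are real. As long as $s\geq-1$ along both, Lemma~\ref{lem:map} gives $-1-S\leq x\leq5$. The next iterates then satisfy $|x^+|\leq4S+13$ and lie in $\mathcal D'$. The difference of the two values of $x$ starts at $x_0\geq\delta^{11}$ and grows geometrically, so this can last for at most $C\log(1/\delta)$ steps. One orbit therefore reaches a point of $\mathcal D'$ with $s<-1$. There, the estimate for $\Sigma(\omega)$ gives \eqref{eq:negative}.
\end{proof}

From now on $p$ is fixed, and constants may depend on it. At each attachment, $|k_j|\leq C\delta e^{-\delta j/2}$ and $|\hat k|\leq1/2$. The series $\sum_jk_jz^j$ is then at most $3/4$ in modulus on a disc $|z|\leq e^{c\delta}$. By Cauchy's estimate, the sequence $H$ with $\hat H=1/(1-\hat k)$, which vanishes for $j<0$, satisfies
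\begin{equation}\label{eq:H}
|H_j|\leq4e^{-c\delta j}.
\end{equation}

\subsection{Potentials that realize the recursion}\label{app:blocks}

We first allow the potential to depend on time. Let $K=\lceil C\log(1/\delta)\rceil$ bound the number of baths in Lemma~\ref{lem:negative}, including the last one. Set
\[
N=\lceil M^{C_1K}\rceil,\qquad n_*=\lceil C_2\delta^{-1}\log N\rceil.
\]
The exponents $C$ in factors $M^C$ below depend only on $p$, and $C_1$ is chosen much larger than all of them. We choose $C_2$ so that the tails beyond lag $n_*$ of all responses and of all $H$ have $\ell^1$ norm at most $1/N$.

The constant $c$ of Theorem~\ref{thm:cycle} is fixed in Section~\ref{app:final}. Its constant $C$ is then taken large enough that $M$ exceeds any required power of $1/\delta$. In particular, $K\leq\log M$, and $\Lambda$ and the $\ell^1$ norms of all responses and all $H$ are at most $M^{1/100}$. All times below are at most $2e^M$.

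A \emph{block} is a sequence of potentials $\frac12\sum_ia_iy_i^2-V_n(y)$, with $a_i\in\{1,a'\}$. We require it to be invariant under some change of signs of the coordinates that reverses $y_1$. Run the sampler on the block from zero, with an extra force $f_n$ on $y_1$, and denote the first coordinate by $z_n^f$.

The block \emph{realizes} $(r,c)$ with accuracy $\epsilon$ from time $t$ if there is an event $\Omega$ with the following properties. It is determined by the noise of the block and is invariant under the change of signs. For all $n,l\geq t$:
\begin{enumerate}
\item[(a)] $|z_n^0|\leq M$ on $\Omega$;
\item[(b)] $|\E[z_n^0z_l^0\mathbf 1_\Omega]-c_{n-l}|\leq\epsilon$;
\item[(c)] on $\Omega$, simultaneously for all sequences $f,f'$ that are bounded by $1$ and vanish before $t$,
\[
\bigl|z_n^f-z_n^{f'}-\{r*(f-f')\}_n\bigr|\leq\epsilon\|f-f'\|_\infty.
\]
\end{enumerate}

The events used in the whole construction are defined by at most $N^{CK}e^{CM}$ conditions, each failing with probability at most $2\exp(-cM^{4/3})$. Since $N^K=\exp\{O(\log^3M)\}$, all of them hold with probability at least $1-e^{-M}$.

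By \eqref{eq:linear}, a single coordinate with $V_n=0$ realizes $(r^\circ,c^\circ)$ or $(r',c')$ with accuracy $N^{-1/4}$ from time $n_*+1$. Its event is that $|z_n^0|\leq M^{2/3}$ for all $n$.

Fix a smooth odd function $\psi$ that is the identity on $[-2M,2M]$, with $|\psi^{(j)}|\leq CM^{1-j}$ for $0\leq j\leq3$. To a bath we associate a group of independent blocks and a function $\phi$ of their first coordinates.
\begin{itemize}
\item For the product bath of $(r,c)$, take $p$ blocks realizing $(r,c)$ and $p$ single coordinates of curvature $a'$. Put $\phi(z)=\prod_{j=1}^{2p}\psi(z_j)$.
\item For the sine bath, take one single coordinate of curvature $1$. Put $\phi(z)=\sin(\Lambda z)$.
\end{itemize}
Take $N$ independent copies of the group, with vectors of first coordinates $z_1,\dots,z_N$, and define
\[
A=N^{-1/2}\sum_{i=1}^N\phi(z_i).
\]
Let $A_n^b$ be the value of $A$ at time $n$ when $-b_nA$ is added to the potential.

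\begin{lemma}\label{lem:bath}
Suppose that the blocks have accuracy $\epsilon\in[N^{-1/4},N^{-1/8}]$ from time $t>n_*$. There is a centred process $\widetilde A$ with $\E\widetilde A_n^4\leq M^C$ and $|\E\widetilde A_n\widetilde A_l-\scv_{n-l}|\leq M^C\epsilon$ for $n,l\geq t$.

On an event of the kind described above, for $n\geq t$ we have $A_n^0=\widetilde A_n$ and $|\widetilde A_n|\leq M^{2/3}$. On the same event, for all $b,b'$ that are bounded by $N^{1/4}$ and vanish before $t$,
\begin{equation}\label{eq:bathresponse}
\bigl|A_n^b-A_n^{b'}-\{\sr*(b-b')\}_n\bigr|\leq M^C\epsilon\|b-b'\|_\infty.
\end{equation}
Along these trajectories $|\nabla A|^2\leq J$ for $n\geq t$, where $J=C$ for a product bath and $J=\Lambda^2$ for the sine bath.
\end{lemma}

\begin{proof}
For each block put $\tilde z=z^0\mathbf 1_\Omega$. These processes are independent and symmetric, and are bounded by $M$ from time $t$. Let $\widetilde A=N^{-1/2}\sum_i\phi(\tilde z_i)$. Its summands are independent, centred and bounded by $M^C$.

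Let $r^{(j)}$ be the response of the $j$th block of a group. Up to errors $M^C\epsilon$, the second being measured in $\ell^1$ over $l\geq t$, we have
\begin{equation}\label{eq:means}
\E\phi(\tilde z_n)\phi(\tilde z_l)=\scv_{n-l},\qquad
\sum_jr^{(j)}_{n-l}\,\E\,\partial_j\phi(\tilde z_n)\partial_j\phi(\tilde z_l)=\sr_{n-l}.
\end{equation}
For a product bath, this follows from independence, (b) and \eqref{eq:product}. For the sine bath, $z^0$ is Gaussian, and the Gaussian characteristic function gives \eqref{eq:sine}.

In addition to the events of the blocks, we impose two sets of conditions. The first is $|\widetilde A_n|\leq M^{2/3}$, which Bernstein's inequality controls because the variance is at most $C$. The second is that each average $N^{-1}\sum_i\partial_j\phi(\tilde z_{i,n})\partial_j\phi(\tilde z_{i,l})$ lies within $M^CN^{-1/2}$ of its mean, which Hoeffding's inequality controls.

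The force on copy $i$ is $f_{i,n}=N^{-1/2}b_n\nabla\phi(z_{i,n})$. Positions depend only on earlier forces, so (a), (c) and induction on $n$ give
\[
|f_{i,n}|+|z_{i,n}-z^0_{i,n}|\leq M^CN^{-1/4}\leq1.
\]
Together with the second set of conditions at $l=n$, this bounds $|\nabla A|^2$.

Denote differences between the trajectories for $b$ and $b'$ by $\Delta$. By (c), $\|\Delta z_i\|_\infty\leq M\|\Delta f_i\|_\infty$. Also,
\[
\Delta f_{i,n}=N^{-1/2}\Delta b_n\nabla\phi(z_{i,n})+O\bigl(M^CN^{-1/4}\|\Delta z_i\|_\infty\bigr).
\]
Absorbing the last term, we obtain
\[
\Delta f_{i,n}=N^{-1/2}\bigl\{\Delta b_n\nabla\phi(z_{i,n}^0)+O(M^CN^{-1/4}\|\Delta b\|_\infty)\bigr\}.
\]
Applying (c) and the mean value theorem to $\phi$ gives
\[
\Delta A_n=\sum_{l\geq t}\sum_jr^{(j)}_{n-l}\Bigl\{\frac1N\sum_i\partial_j\phi(z^0_{i,n})\partial_j\phi(z^0_{i,l})\Bigr\}\Delta b_l+O(M^C\epsilon\|\Delta b\|_\infty).
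\]
The imposed conditions and \eqref{eq:means} now give \eqref{eq:bathresponse}.
\end{proof}

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Add a new first coordinate $y$ of curvature $1$. For $n\geq t$, add to $V_n$ the term
\begin{equation}\label{eq:coupling}
W=g\,\psi(y)\psi(A)\,\chi(|\nabla A|^2/J).
\end{equation}
The Hessian of $A$, and the gradient and Hessian of $|\nabla A|^2$, have norm at most $M^CN^{-1/2}$ everywhere. Hence
\begin{equation}\label{eq:hessW}
\|\nabla^2W\|\leq CgJ+M^CN^{-1/2}=o(1),
\end{equation}
because $gJ=O(\delta/\omega)$ for a product bath and $gJ=\delta$ for the sine bath.

\begin{lemma}\label{lem:attach}
For each attachment in Lemma~\ref{lem:negative}, this construction gives a block that realizes $(r^+,c^+)$ with accuracy $M^C\epsilon$ from time $t+n_*$.
\end{lemma}

\begin{proof}
Let $\zeta$ be the noise term of \eqref{eq:linear} for the new coordinate. Add the conditions $|\zeta_n|\leq M^{2/3}$ to the event of Lemma~\ref{lem:bath}. Reverse $y$, and apply the change of signs of the first block in every copy. This reverses $A$, and it preserves both the potential and the event.

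In the following identity all sequences are set to zero before time $t$. As long as the cutoffs in \eqref{eq:coupling} are inactive, the bath is driven by $b=gy$, and $y=\zeta+r^\circ*(f+gA^b)$. Solving for $y$ gives
\begin{equation}\label{eq:loop}
y=H*(\zeta+g\,r^\circ*\widetilde A)+r^+*f+g\,r^+*E(y),\qquad
E(y)=A^{gy}-A^0-g\,\sr*y.
\end{equation}
By \eqref{eq:bathresponse}, $E$ is $M^C\epsilon$-Lipschitz in the supremum norm, and $E(0)=0$. Its value at time $n$ depends only on earlier values of $y$. Induction on $n$ now gives $|y_n|\leq M^{3/4}$, $|A_n|\leq M$ and $|\nabla A|^2\leq J$. The cutoffs therefore stay inactive, and (a) holds.

Subtracting \eqref{eq:loop} for two forces gives (c). With $f=0$, the process $y$ is within $M^C\epsilon$ of the first term of \eqref{eq:loop}. The processes $\zeta$ and $\widetilde A$ are independent. So, at times from $t+n_*$ on, the covariance of this term is within $M^C\epsilon$ of $c^+$, by \eqref{eq:attach}. By the fourth moment bound, restricting to the event changes the covariance by at most $M^Ce^{-M/2}$. This proves (b).
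\end{proof}

We apply Lemma~\ref{lem:attach} along the sequence in Lemma~\ref{lem:negative}. The accuracy never exceeds $M^{CK}N^{-1/4}\leq N^{-1/8}$. We obtain a last bath that satisfies \eqref{eq:negative}, and to which Lemma~\ref{lem:bath} applies from a time $t\leq(K+1)n_*$.

\subsection{Completion of the proof}\label{app:final}

\emph{Step 1: a periodic orbit.} By \eqref{eq:lorentz}, $1/\hat r^\circ(\omega)=(-2\ii+o(1))\delta/\omega$. By \eqref{eq:negative}, there are real numbers $g\asymp\delta/\omega$ and $g'=O(\delta/\omega)$ with
\[
1/\hat r^\circ(\omega)=g'+g^2\,\hat\sr(\omega).
\]
Define
\[
\Psi_0(y,A)=gyA+\tfrac12g'y^2,\qquad
Q_n=\bigl(\cos\omega n,\ \Real\{g\,\hat\sr(\omega)e^{-\ii\omega n}\}\bigr).
\]
Convolving the two components of $\nabla\Psi_0(Q_n)$ with $r^\circ$ and $\sr$, respectively, returns $Q_n$. The $\ell$ points $Q_n$ lie on an ellipse whose axes have order one, so they are separated by at least $\omega/C>4\delta$. With $C_3$ a large constant, put
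\[
\Psi(Q)=\chi(|Q|/C_3)\Psi_0(Q)-\sum_{j=0}^{\ell-1}\chi(|Q-Q_j|/\delta)\Psi_0(Q-Q_j).
\]
This function has compact support, and $\|\nabla^2\Psi\|\leq C\delta/\omega$. On the ball of radius $\delta$ around $Q_j$, its gradient is constant and equals $\nabla\Psi_0(Q_j)$.

\emph{Step 2: the chain follows the orbit.} Add to the last bath a first coordinate $y$ of curvature $1$, and impose the bound $M^{2/3}$ on its noise term. From time $t$ on, drive $y$ and the bath by the prescribed forces $(f_n,b_n)=M^2\nabla\Psi_0(Q_n)$. On our event, \eqref{eq:linear} and Lemma~\ref{lem:bath} give $|y_n|\leq M^3$ at all times, and
\begin{equation}\label{eq:track}
|(y_n,A_n)-M^2Q_n|\leq M\leq\delta M^2\qquad\text{for }n\geq n_0:=t+n_*.
\end{equation}
On this event the prescribed forces are exactly those generated by adding to $V_n$ the terms
\[
f_n\sqrt N\,\psi(y/\sqrt N)+b_nA\quad(t\leq n<n_0),\qquad
M^4\Psi\bigl((y,A)/M^2\bigr)\chi(|\nabla A|^2/J)\quad(n\geq n_0).
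\]
As in \eqref{eq:hessW}, these terms have Hessians of norm $o(1)$.

We now have potentials $\frac12\sum_ia_iy_i^2-V_n(y)$ in dimension $d_1\leq N^{CK}$. They satisfy $V_n=0$ for $n\leq n_*$, $V_n=V_{n_0}$ for $n\geq n_0$, and $|V_n|+|\nabla V_n|\leq N^{CK}$. Every coordinate occurs in at most two coupling terms, so $\|\nabla^2V_n\|\leq1/10$. Also $n_0\leq CK\delta^{-1}\log N\leq M$.

\emph{Step 3: removing the time dependence.} We use the other $N'=d-d_1$ coordinates $\bar y_i$ to measure time. Give them a common curvature $a_*\in[1,1.2]$. By \eqref{eq:linear}, when started from zero they have variances $\varsigma_n^2\leq C$, with
\[
\varsigma_{n+1}^2-\varsigma_n^2=\sum_l\{\Imag(w_l\rho_{a_*}^n)\}^2.
\]
Since $v(1)=1$, \eqref{eq:logder} shows that $|w_l|^2\geq\delta/C$ on $[1,1.2]$ for some $l$. For $n\geq n_*$, the argument of $w_l\rho_a^n$ has derivative of order $n\omega\geq1$ in $a$, by \eqref{eq:drho} and \eqref{eq:logder}. For any $\kappa_0>0$, the set of $a$ on which its sine has modulus below $\kappa_0$ therefore has measure at most $C\kappa_0$. Taking $\kappa_0$ to be a small multiple of $1/n_0$, we can choose $a_*$ outside all these sets for $n_*\leq n<n_0$.

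Let $\Theta=\frac1{N'}\sum_i\cos\bar y_i$. Its mean at time $n$ is $\bar\Theta_n=e^{-\varsigma_n^2/2}$. This sequence is nonincreasing, and for $n_*\leq n<n_0$,
\[
\bar\Theta_n-\bar\Theta_{n+1}\geq C^{-1}\delta n_0^{-2}e^{-4\delta n_0}\geq\Delta:=N^{-CK}.
\]
Put $\chi_n(\Theta)=\chi(4|\Theta-\bar\Theta_n|/\Delta)$ for $n_*<n<n_0$, and $\chi_{n_0}(\Theta)=\chi(4(\Theta-\bar\Theta_{n_0})/\Delta)$. Define
\[
U(y,\bar y)=\frac12\sum_ia_iy_i^2+\frac{a_*}2|\bar y|^2-\sum_{n=n_*+1}^{n_0}\chi_n(\Theta)V_n(y).
\]
At most one $\chi_n$ is nonzero at any point, and all of them vanish near the origin. Moreover, $|\nabla\Theta|\leq N'^{-1/2}$ and $\|\nabla^2\Theta\|\leq1/N'$. The derivatives of the cutoffs thus contribute at most $N^{CK}N'^{-1/2}$ to the Hessian.

Now $N^{CK}\leq M^{C'\log^2(1/\Gamma)}=d^{cC'}$ for an absolute constant $C'$. We choose the constant $c$ of the theorem so small that all these quantities are at most $d^{1/10}$. Then $0.8I_d\preceq\nabla^2U\preceq1.4I_d$ and $\nabla U(0)=0$. In the original units, $U\in\mathcal U_{\lambda/2,2\lambda}$.

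By Hoeffding's inequality, with probability at least $1-e^{-M}$ the uncoupled coordinates $\bar y$ satisfy $|\Theta-\bar\Theta_n|\leq\Delta/4$ at all times $n\leq2e^M$. At such points the derivatives of the cutoffs vanish, and the sum in $U$ equals $V_n$. By induction on $n$, the sampler for $U$ coincides on this event with the chain of Step~2, together with the uncoupled $\bar y$. Hence \eqref{eq:track} gives \eqref{eq:oscillation}.

\emph{Step 4: moments and total variation.} The nonquadratic part of $U$ has gradient bounded by $\sqrt d$. So \eqref{eq:linear} and \eqref{eq:sampler} give $\sup_n\E|Z_n|^2\leq d^3$. The chain is Feller, and an invariant distribution exists by the Krylov--Bogoliubov theorem.

The intervals $I_j=[M^2\cos\omega j-M,\ M^2\cos\omega j+M]$, for $0\leq j\leq\ell/2$, are disjoint. Under any invariant $\Pi$, the first coordinate lies in one of them, say $I_j$, with probability at most $2/\ell=o(1)$. Choose $n\in[e^M,2e^M]$ with $n\equiv j\pmod\ell$. By \eqref{eq:oscillation},
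\[
\|\Law_0(Z_n)-\Pi\|_{\mathrm{TV}}\geq1-2e^{-M}-2/\ell\geq0.99.
\]
This distance is nonincreasing in $n$, which proves \eqref{eq:tv}. \qed

\section{Proof of Theorem~\ref{thm:memory}}

Suppose that $\varrho\leq1-C/\kappa$, and choose $\lambda$ as in the proof of Theorem~\ref{thm:dichotomy}. Here $o(1)$ refers to $C\to\infty$ with $q$ fixed, so that $\lambda/L=o(1)$. Scale the positions so that $\lambda=1$. The proof of \eqref{eq:tv} uses the form of the Gaussian noise only through \eqref{eq:linear}--\eqref{eq:logder}, so it suffices to check these.

At curvature $L$, $\varepsilon_n$ is a combination of three consecutive positions with coefficients at most $2$ in modulus. Hence $\sum_j\theta_j^2=O(1/L)=o(1)$. At a curvature $a\in[1,1.2]$, the coefficient of $G_{n-j}$ in $Y_n$ is therefore $o(1)$ for $j<q$. For $j\geq q$ it equals $\Imag(w\rho_a^j)$, where
\[
w=\frac{1}{\Imag\rho_a}\sum_{i=0}^q\theta_i\rho_a^{1-i}.
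\]
The stationary variance is thus $o(1)+(1+o(1))v(a)$, with $v(a)=|w|^2/(2\Gamma(a))$. The hypothesis gives $v(a)\asymp1$ and $|w|\asymp\sqrt\delta$.

Consequently, the polynomial $\sum_i\theta_iz^{q-i}$ has comparable moduli at all points $\rho_a$. By \eqref{eq:drho}, equally spaced values of $a$ provide $q+1$ such points at mutual distances of order $\omega$. Lagrange interpolation bounds the logarithmic derivative of the polynomial by $O(1/\omega)$ along the curve $\rho_a$. This gives \eqref{eq:logder}.

Finally, \eqref{eq:linear} and \eqref{eq:rc} hold up to errors $o(1)$ in the noise coefficients and covariances at lags smaller than $q$. These errors change $\delta\hat c^\circ$, $\Sigma$ and $D$ by $O(\delta)$, and they do not affect the variance increments in Step~3 of Section~\ref{app:final}. The proof of \eqref{eq:tv} in Appendix~\ref{app:cycle} therefore applies, with constants depending on $q$. \qed

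\end{document}
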